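\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,euscript,hyperref}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bL}{\mathbf{\Lambda}}\newcommand{\bzero}{\mathbf{0}}
\newcommand{\sB}{\EuScript{B}}\newcommand{\sC}{\EuScript{C}}\newcommand{\sD}{\EuScript{D}}
\newcommand{\sH}{\EuScript{H}}\newcommand{\sS}{\EuScript{S}}\newcommand{\sV}{\EuScript{V}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbF}{\mathbb{F}}\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\rank}{rank}
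\DeclareMathOperator{\Ext}{Ext}\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Nearly Extreme Points of Spectrahedra}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waghmare and Panaretos showed that a point $\bP$ of a possibly infinite-dimensional spectrahedron is extreme iff a space of operators built from $\bP$ and the constraints is dense in trace norm. We prove the sharp quantitative form of this theorem. If $\bP$ is trace class and density fails by $\delta$, then $\bP$ lies within $60\,\Phi_{\bP}(\delta)$ of an extreme point, and the same number bounds the mean deviation of every mixture representing $\bP$. The function $\Phi_{\bP}$ is explicit and involves only the eigenvalues of $\bP$. For every $\bP$ of infinite rank and every $\delta$, the bound is optimal up to an absolute constant. For eigenvalues of order $j^{-s}$, it is of order $\delta^{1-1/s}(\log 1/\delta)^{(s+1)/(2s)}$. We also obtain a stable Barvinok--Pataki bound, find the optimal estimate for mixtures in terms of the number of constraints, and give applications to covariance operators and to quantum states of bounded energy.
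\end{abstract}

\tableofcontents

\section{Introduction}

Fix a separable Hilbert space $\sH$ over $\bbF=\bbR$ or $\bbC$, an arbitrary family $\{\bA_\alpha\}_{\alpha\in A}$ of bounded self-adjoint operators with real span $\sV$, and real numbers $c_\alpha$. The positive trace-class operators $\bP$ with
\begin{equation}\label{eq:constraints}
\Tr \bA_\alpha\bP=c_\alpha\qquad(\alpha\in A)
\end{equation}
form a \emph{spectrahedron} $\sC$. We ask how to recognize that a point of $\sC$ is nearly extreme.

Exact extremality is well understood. Waghmare and Panaretos \cite[Theorem 3.3]{WP}, working with a dual pair of Schatten classes, proved that $\bP$ is extreme iff $\sqrt{\bP}\,\sV\sqrt{\bP}$ is dense in the self-adjoint trace-class operators on the closure of the range of $\bP$. Criteria of this type were given earlier for measures \cite{Douglas} and for finite and infinite correlation matrices \cite{LT,KP}. Finite-dimensional algebras are treated in \cite{Chiribella}, and affine constraints on general convex sets in \cite{WS,HKW}. With finitely many constraints, one recovers the rank bound of Barvinok and Pataki \cite{Barvinok,Pataki}.

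These criteria decide whether $\bP$ is extreme, but they give no estimate when the condition holds only approximately. This matters in infinite dimensions, where finitely many constraints can never establish density for an operator of infinite rank. We measure the failure of density by the \emph{defect}
\begin{equation}\label{eq:defect}
\delta_{\sC}(\bP)=\sup_{\bB=\bB^*,\ \|\bB\|\le1}\ \inf_{\bA\in\sV}\big\|\sqrt{\bP}(\bB-\bA)\sqrt{\bP}\big\|_1 .
\end{equation}
It vanishes precisely when the density condition holds, since the operators $\sqrt{\bP}\bB\sqrt{\bP}$ span a dense subspace of the space in question.

Our main result, Theorem \ref{thm:main}, determines what a given defect implies. For the positive eigenvalues $\lambda_j$ of $\bP$ and $t\ge0$, put
\begin{equation}\label{eq:Phi}
\Phi_{\bP}(t)=\inf_b\Big\{\sum_j\lambda_jb_j+t\sqrt{N(b)}\Big\},\qquad N(b)=\#\{(i,j):b_ib_j<1\},
\end{equation}
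where $b$ runs over positive sequences with $N(b)<\infty$. Then $\Phi_{\bP}(t)\to0$ as $t\to0$. We show that the distance from $\bP$ to the extreme points, and the mean deviation of any mixture representing $\bP$, are at most $60\,\Phi_{\bP}(\delta_{\sC}(\bP))$. Conversely, for every $t>0$, every $\bP$ of infinite rank lies in a spectrahedron in which its defect is at most $t$ and its distance to the extreme points is at least $\Phi_{\bP}(t)/150$. The density criterion is the case of zero defect.

The analytic core is a comparison of the strong and weak first moments of a random positive operator. This is a comparison of projective and injective tensor norms, a subject studied in connection with quantum data hiding. Sharp dimension-dependent estimates are in \cite{MWW,ALPSW,LS}, and related norms are compared under energy constraints in \cite{Lami,SW}. In our problem, truncating to finite dimension and applying such an estimate gives the wrong exponent. For the covariance of Brownian motion it gives $\delta^{1/3}$, while the optimal order is $\delta^{1/2}(\log 1/\delta)^{3/4}$. We are not aware of an earlier quantitative form of the density criterion, or of a moment comparison that is optimal for each prescribed mean.

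Several of our tools are borrowed. We build Schur multipliers from positive definite functions as in \cite{BP}, and we truncate a random matrix by means of its fourth moment as in \cite{HM}. Random perturbations adapted to the spectrum of a given state appear in lower bounds for state certification \cite{CLO}.

Section \ref{sec:background} fixes notation and states the two results we quote. Section \ref{sec:results} proves the main theorem and treats finitely many constraints. Section \ref{sec:decay} evaluates $\Phi_{\bP}$ and covers the remaining case of \cite{WP}, in which $\bP$ has infinite trace. Section \ref{sec:applications} contains two applications.

\section{Background and Notation}\label{sec:background}

We write $\sS_q$ for the Schatten class with norm $\|\cdot\|_q$, so that $\sS_\infty$ consists of the compact operators. The operator norm is $\|\cdot\|$, and $\sB$ is the set of self-adjoint operators with $\|\bB\|\le1$. For self-adjoint $\bH\in\sS_1$ we have $\|\bH\|_1=\max_{\bB\in\sB}\Tr\bB\bH$.

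For positive compact $\bP$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues and $e_1,e_2,\dots$ corresponding orthonormal eigenvectors. When needed, $\lambda_j=0$ for $j>\rank\bP$. We set
\[
\bP_m=\sum_{j\le m}\lambda_j\,e_j\otimes e_j,\qquad \tau_m=\sum_{j>m}\lambda_j .
\]
The set of extreme points of $\sC$ is $\Ext\sC$. An operator $\bH$ is an \emph{even perturbation} of $\bP$ in $\sC$ if $\bP\pm\bH\in\sC$. Thus $\bP$ is extreme iff $\bzero$ is its only even perturbation.

\begin{theorem}[Douglas Factorization, {\cite[Theorem 3.1]{WP}}]\label{thm:douglas}
Let $\bP$ be bounded and positive. Then $\bP\pm\bH\succeq\bzero$ iff $\bH=\sqrt{\bP}\bX\sqrt{\bP}$ for some $\bX\in\sB$.
\end{theorem}

\begin{theorem}[Edgar \cite{Edgar}]\label{thm:edgar}
Let $\sD$ be a closed bounded convex subset of a separable Banach space with the Radon--Nikod\'ym property, for example a separable dual space. Every point of $\sD$ is the Bochner mean of a random element which lies in $\Ext\sD$ almost surely.
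\end{theorem}

Unless they take finitely many values, random operators are understood to be Bochner integrable in $\sS_1$. The \emph{strong moment} of a random self-adjoint trace-class operator $\bY$ is $\bbE\|\bY\|_1$, and its \emph{weak moment} is
\[
\omega(\bY)=\sup_{\bB\in\sB}\bbE|\Tr\bB\bY| .
\]
For every real random variable $f$ with $|f|\le1$, duality gives
\begin{equation}\label{eq:weak}
\|\bbE[f\bY]\|_1\le\omega(\bY).
\end{equation}

\section{Problem Statement and Results}\label{sec:results}

Let $\sC$ be the spectrahedron \eqref{eq:constraints} and $\bP\in\sC$. A \emph{mixture} representing $\bP$ is a random element $\bQ$ of $\sC$ with $\bbE\bQ=\bP$. A point can be nearly extreme in two senses: it may be close to an extreme point, or all mixtures representing it may be nearly constant. Accordingly, we define the \emph{distance} and the \emph{spread}
\[
d_{\sC}(\bP)=\inf_{\bQ\in\Ext\sC}\|\bQ-\bP\|_1,\qquad
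\rho_{\sC}(\bP)=\sup_{\text{mixtures }\bQ}\bbE\|\bQ-\bP\|_1 .
\]
The problem is to find the best bounds on these quantities in terms of $\delta_{\sC}(\bP)$.

\subsection{Even Perturbations and Mixtures}

We first relate the three quantities by convexity arguments.

\begin{lemma}\label{lem:convex}
Let $\bP\in\sC$.
\begin{enumerate}
\item $\delta_{\sC}(\bP)=\sup\{\|\bH\|_1:\bP\pm\bH\in\sC\}$. In particular, $\delta_{\sC}(\bP)\le\rho_{\sC}(\bP)$.
\item $\omega(\bQ-\bP)\le2\delta_{\sC}(\bP)$ for every mixture $\bQ$ representing $\bP$.
\item $d_{\sC}(\bP)\le\rho_{\sC}(\bP)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By the Hahn--Banach theorem, the infimum in \eqref{eq:defect} is the maximum of $\Tr\bX\sqrt{\bP}\bB\sqrt{\bP}$ over those $\bX\in\sB$ which annihilate $\sqrt{\bP}\,\sV\sqrt{\bP}$. By Theorem \ref{thm:douglas}, this is the maximum of $\Tr\bB\bH$ over even perturbations $\bH$. Now take the supremum over $\bB$. The last assertion follows by using the mixture $\bP\pm\bH$ with a random sign.

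(2) Fix $\bB\in\sB$, let $f$ be the sign of $\Tr\bB(\bQ-\bP)$, and put $\bH=\frac12\bbE[f(\bQ-\bP)]$. Then $\Tr\bA_\alpha\bH=0$ for all $\alpha$, and
\[
\bP\pm\bH=\bbE\big[\big(1\pm\tfrac12(f-\bbE f)\big)\bQ\big]\succeq\bzero .
\]
Hence $\bbE|\Tr\bB(\bQ-\bP)|=2\Tr\bB\bH\le2\delta_{\sC}(\bP)$ by (1).

(3) Since $\sC$ may be unbounded, we apply Theorem \ref{thm:edgar} to
\[
\sD=\{(s,\bR): s\ge0,\ \bR\succeq\bzero,\ s+\Tr\bR=1,\ \Tr\bA_\alpha\bR=sc_\alpha\text{ for all }\alpha\}
\]
in $\bbR\oplus\sS_1$. With $z=1+\Tr\bP$, we get $(1,\bP)=z\,\bbE(s,\bR)$ for a random extreme point $(s,\bR)$ of $\sD$.

If $s>0$, then $\bR/s\in\Ext\sC$. Indeed, if $\bR/s\pm\bH\in\sC$, the points $(s,\bR\pm s\bH)$ lie in the cone over $\sD$. By extremality both are multiples of $(s,\bR)$, so $\bH=\bzero$.

Let $\bQ$ have the law of $\bR/s$ under the probability with density $zs$. Then $\bbE\bQ=\bP-\bR_0$, where $\bR_0=z\,\bbE[\bR1_{s=0}]$ is positive and satisfies $\Tr\bA_\alpha\bR_0=0$. Adding $\bR_0/\varepsilon$ to $\bQ$ on an independent event of probability $\varepsilon$ gives a mixture representing $\bP$. Thus $\rho_{\sC}(\bP)\ge(1-\varepsilon)d_{\sC}(\bP)$ for all $\varepsilon\in(0,1)$.
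\end{proof}

We also need some elementary properties of the function \eqref{eq:Phi}. It is nondecreasing, and $\Phi_{\bP}(at)\ge a\Phi_{\bP}(t)$ for $0\le a\le1$.

\begin{lemma}\label{lem:Phi}
Let $\bP\ne\bzero$ be positive and trace class, $t\ge0$ and $m\ge1$.
\begin{enumerate}
\item $\Phi_{\bP}(t)\le\Phi_{\bP_m}(t)+2\sqrt{\tau_m\Tr\bP}\le mt+2\sqrt{\tau_m\Tr\bP}$. Hence $\Phi_{\bP}(t)\to\Phi_{\bP}(0)=0$ as $t\to0$.
\item Let $\Omega$ be a symmetric set of $M<\infty$ pairs of indices, $L_i$ of which have first entry $i$. If $\kappa>0$ and $\kappa^2L_iL_j\le\lambda_i\lambda_j$ on $\Omega$, then $\Phi_{\bP}(t)\ge\min(\kappa M,t\sqrt M)$. In particular, $\Phi_{\bP}(t)\ge m\min(\lambda_m,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given $(b_j)_{j\le m}$ and $0<\varepsilon\le1$, replace $b_j$ by $\max(b_j,\varepsilon)$ and put $b_j=1/\varepsilon$ for $j>m$. This does not increase $N(b)$, and it adds at most $\varepsilon\Tr\bP+\tau_m/\varepsilon$ to $\sum\lambda_jb_j$. Optimizing over $\varepsilon$ gives the first inequality. Letting $b\to0$ gives $\Phi_{\bP_m}(t)\le mt$.

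(2) For every $b$,
\[
\sum_i\lambda_ib_i\ge\frac12\sum_{(i,j)\in\Omega}\Big(\frac{\lambda_ib_i}{L_i}+\frac{\lambda_jb_j}{L_j}\Big)\ge\kappa\sum_{(i,j)\in\Omega}\sqrt{b_ib_j}\ge\kappa\,(M-N(b))_+ .
\]
The function $\kappa(M-N)_++t\sqrt N$ is concave on $[0,M]$ and nondecreasing afterwards, so its minimum is at $N=0$ or $N=M$. For the last assertion, if $\lambda_m>0$, take $\Omega=\{1,\dots,m\}^2$ and $\kappa=\lambda_m/m$.
\end{proof}

\subsection{Strong and Weak Moments}

By Lemma \ref{lem:convex}, the defect controls the weak moment of a mixture, whereas the spread is defined by the strong moment. Positivity allows us to pass from one to the other without a dimensional factor.

\begin{theorem}[Moment Comparison]\label{thm:upper}
If $\bQ$ is a random positive trace-class operator with mean $\bP$, then
\[
\bbE\|\bQ-\bP\|_1\le30\,\Phi_{\bP}\big(\omega(\bQ-\bP)\big).
\]
\end{theorem}

\begin{proof}
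Write $\bY=\bQ-\bP$. We prove that for every positive sequence $b$ with $N(b)<\infty$,
\begin{equation}\label{eq:goal}
\bbE\|\bY\|_1\le2\sum_j\lambda_jb_j+30\sqrt{N(b)}\,\omega(\bY).
\end{equation}
Almost surely $\bQ$ vanishes on the kernel of $\bP$. Therefore the compressions of $\bY$ to the span of $e_1,\dots,e_m$ converge to $\bY$ in $\sS_1$, and their weak moments are at most $\omega(\bY)$. By Fatou's lemma, we may assume that all operators are $m\times m$ matrices and that $\bP$ is diagonal.

Relabel the indices so that $b_1\le\dots\le b_m$. Put $k=\#\{i:b_i<1\}$ and $L_i=\#\{j:b_ib_j<1\}$. The pairs $i\le j$ with $b_ib_j<1$ form the set
\[
J=\{(i,j):i\le k,\ i\le j\le L_i\}.
\]
Moreover, $L_i\ge k$ for $i\le k$, and $\sum_iL_i=N(b)$.

\emph{Step 1: a pointwise bound.} Choose $\bS\in\sB$ with $\Tr\bS\bY=\|\bY\|_1$, and let $x_i=\frac12\log b_i$. Let $\xi$ be a standard Cauchy variable and $\bU_\xi=\diag(e^{\mathrm i\xi x_j})$. Averaging $\bU_\xi\bS\bU_\xi$ over $\xi$ gives
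\[
\widetilde{\bS}=\big[e^{-|x_i+x_j|}\,\bS_{ij}\big]_{i,j}.
\]
This matrix is self-adjoint and is an average of contractions, so it lies in $\sB$. With $\bD=\diag(b_j)$, the matrix $\bS'=\bD^{1/2}\widetilde{\bS}\bD^{1/2}$ satisfies $-\bD\preceq\bS'\preceq\bD$. Since $\bQ$ and $\bP$ are positive, $\Tr\bS'\bY\le\Tr\bD(\bQ+\bP)$.

The entries of $\bS'$ are $\min(b_ib_j,1)\bS_{ij}$, and the rows of $\bS$ have length at most one. By the Cauchy--Schwarz inequality,
\[
\Tr(\bS-\bS')\bY\le2\sum_{(i,j)\in J}|\bS_{ij}||\bY_{ij}|\le2\sqrt{N(b)}\,V,
\qquad V^2=\sum_{(i,j)\in J}\frac{|\bY_{ij}|^2}{L_i}.
\]
Consequently,
\begin{equation}\label{eq:step1}
\bbE\|\bY\|_1\le2\sum_j\lambda_jb_j+2\sqrt{N(b)}\,\bbE V .
\end{equation}
If $k=0$, then $V=0$ and we are done. Assume $k\ge1$.

\emph{Step 2: a random test matrix.} Let $\bG$ be independent of $\bY$, with independent real $N(0,1/L_i)$ entries at $(i,j)\in J$ and zeros elsewhere. Only its first $k$ rows are nonzero. For a unit vector $u\in\bbR^k$, the coordinates of $\bG^{\top}u$ are independent centred Gaussians whose variances satisfy $\sigma_j^2\le1/k$ and $\sum_j\sigma_j^2\le1$. Since $(1-y)^{-1/2}\le e^y$ on $[0,\frac12]$,
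\[
\bbE\exp\big(\tfrac k4\|\bG^{\top}u\|^2\big)=\prod_j\big(1-\tfrac k2\sigma_j^2\big)^{-1/2}\le e^{k/2}.
\]
The unit sphere of $\bbR^k$ has a $\frac12$-net of at most $5^k$ points, and $\|\bG\|\le2\max_u\|\bG^{\top}u\|$ over this net. Jensen's inequality gives $\bbE\|\bG\|^2\le16(\log5+\frac12)<34$.

\emph{Step 3: testing.} Define $V_1$ and $V_2$ like $V$, using the real and imaginary parts of $\bY_{ij}$ respectively, so that $V\le V_1+V_2$. Given $\bY$, the variable $\Tr\frac12(\bG+\bG^{\top})\bY$ is $N(0,V_1^2)$. Integrating its absolute value in the two possible orders gives
\[
\sqrt{2/\pi}\;\bbE V_1\le\bbE\|\bG\|\,\omega(\bY).
\]
For $\bbF=\bbC$, the test matrix $\frac{\mathrm i}2(\bG-\bG^{\top})$ gives the same bound for $V_2$. For $\bbF=\bbR$ we have $V_2=0$. Thus $\bbE V\le\sqrt{68\pi}\,\omega(\bY)\le15\,\omega(\bY)$, and \eqref{eq:step1} yields \eqref{eq:goal}.
\end{proof}

The comparison is optimal whatever the eigenvalues are. To prove this, we replace \eqref{eq:Phi} by a convex minimization problem and use its optimality conditions to choose the variances of a random matrix.

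\begin{theorem}[Extremal Random Matrices]\label{thm:lower}
Let $\bL=\diag(\lambda_1,\dots,\lambda_m)$ be positive definite and $t>0$. There is a random real symmetric matrix $\bY$, taking finitely many values, such that
\[
\bbE\bY=\bzero,\qquad\bL+\bY\succeq\bzero,\qquad\omega(\bY)\le t,\qquad\bbE\|\bY\|_1\ge\tfrac1{14}\Phi_{\bL}(t).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the variances.} For $\kappa>0$, consider
\[
F_\kappa(x)=\sum_i\lambda_ie^{x_i}+\frac\kappa2\sum_{i,j}(-x_i-x_j)_+,\qquad x\in\bbR^m .
\]
This function is strictly convex in $x$ and jointly continuous in $(\kappa,x)$. The terms with $i=j$ make it coercive, locally uniformly in $\kappa$. It therefore has a unique minimizer $x$, which depends continuously on $\kappa$.

Put $b_i=e^{x_i}$. The condition $0\in\partial F_\kappa(x)$ provides, after symmetrization, numbers $\psi_{ij}=\psi_{ji}\in[0,1]$ with
\begin{equation}\label{eq:kkt}
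\psi_{ij}=1\text{ if }b_ib_j<1,\qquad\psi_{ij}=0\text{ if }b_ib_j>1,\qquad\lambda_ib_i=\kappa L_i,
\end{equation}
where $L_i=\sum_j\psi_{ij}$. In particular $L_i>0$. Let $M=\sum_iL_i$.

The quantity $\kappa^2M=\kappa\sum_i\lambda_ib_i$ is continuous in $\kappa$. It tends to zero with $\kappa$, because $M\le m^2$. If $b_i<1$, then $L_i\ge\psi_{ii}=1$, so $\kappa<\lambda_i$. For large $\kappa$ we thus have $b_i\ge1$ for all $i$, and $\kappa^2M\ge\kappa\Tr\bL$. We may therefore fix $\kappa$ such that $\kappa\sqrt{2M}=t$. Since $N(b)\le M$,
\begin{equation}\label{eq:PhiM}
\Phi_{\bL}(t)\le\kappa M+t\sqrt M=(1+\sqrt2)\,\kappa M .
\end{equation}

If $b_i<b_j$, then $\psi_{jl}>0$ forces $\psi_{il}=1$, so $L_i\ge L_j$. We can thus relabel the indices so that $b_1\le\dots\le b_m$ and $L_1\ge\dots\ge L_m$.

\emph{Step 2: the matrix.} Take independent uniform signs $\epsilon_{ij}$ for $i\le j$. Let $\bZ$ be upper triangular with $\bZ_{ij}=\kappa\epsilon_{ij}\sqrt{L_i\psi_{ij}}$, and let $\bR=\bZ^{\top}\bL^{-1}\bZ$. By \eqref{eq:kkt},
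\[
\bR_{jl}=\kappa\sum_{i\le j}b_i\epsilon_{ij}\epsilon_{il}\sqrt{\psi_{ij}\psi_{il}}\qquad(j\le l).
\]
Since $b_i\le1/b_j$ whenever $\psi_{ij}>0$, we have $\bR_{jj}\le\kappa L_j/b_j=\lambda_j$. Set
\[
\bT=\bZ+\bZ^{\top},\qquad\bY=\tfrac12(\bT+\bR-\diag\bR),
\]
where $\diag\bR$ is the diagonal part of $\bR$. Then $\bbE\bY=\bzero$, and
\[
2(\bL+\bY)=(\bL+\bZ)^{\top}\bL^{-1}(\bL+\bZ)+(\bL-\diag\bR)\succeq\bzero .
\]

\emph{Step 3: the weak moment.} As $\bY$ is real symmetric, it suffices to test against real $\bB\in\sB$. We have
\[
\Tr\bB\bY=\sum_{i\le j}\bZ_{ij}\bB_{ij}+\sum_{j<l}\bR_{jl}\bB_{jl}.
\]
The variables $\epsilon_{ij}$ for $i\le j$, together with $\epsilon_{ij}\epsilon_{il}$ for $i\le j<l$, are orthonormal. Hence
\[
\bbE(\Tr\bB\bY)^2=\kappa^2\sum_{i\le j}L_i\psi_{ij}\bB_{ij}^2+\kappa^2\sum_{i\le j<l}b_i^2\psi_{ij}\psi_{il}\bB_{jl}^2 .
\]
The rows of $\bB$ have length at most one, so the first sum is at most $\sum_iL_i=M$. In each nonzero term of the second sum, $b_i^2\le b_ib_j\le1$. Summing first over $l$ bounds that sum by $\sum_{i\le j}\psi_{ij}\le M$. Thus $\omega(\bY)\le\kappa\sqrt{2M}=t$.

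\emph{Step 4: the strong moment.} Let $\bS$ be the symmetric matrix with $\bS_{ij}=\epsilon_{ij}\sqrt{\psi_{ij}/L_i}$ for $i\le j$. Then
\[
\Tr\bT\bS=2\kappa\sum_{i\le j}\psi_{ij}\ge\kappa M,\qquad
\sum_j\bS_{ij}^2=\sum_j\frac{\psi_{ij}}{\max(L_i,L_j)}\le1 .
\]
For fixed $l\ne i$, the products $\bS_{ij}\bS_{jl}$, $1\le j\le m$, are orthogonal random variables. For the coordinate vectors $e_i$ it follows that
\[
\bbE\|\bS^2e_i\|^2=\Big(\sum_j\bS_{ij}^2\Big)^2+\sum_{l\ne i}\sum_j\bS_{ij}^2\bS_{jl}^2\le2 .
\]
Write $\bS=\bS'+\bS''$, where $\bS'$ is obtained by clipping the eigenvalues of $\bS$ to $[-\sqrt2,\sqrt2]$. The inequality $(|y|-\sqrt2)_+\le y^2/(4\sqrt2)$ gives $\|\bS''e_i\|\le\|\bS^2e_i\|/(4\sqrt2)$, so $\bbE\|\bS''e_i\|\le\frac14$. The $i$th row of $\bZ$ has length at most $\kappa L_i$. Therefore
\[
\bbE|\Tr\bT\bS''|\le2\kappa\sum_iL_i\,\bbE\|\bS''e_i\|\le\tfrac12\kappa M,
\]
and $\sqrt2\,\bbE\|\bT\|_1\ge\bbE\Tr\bT\bS'\ge\frac12\kappa M$.

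Reversing all the signs changes $\bT$ to $-\bT$ and preserves $\bR$, so $\bY(\epsilon)-\bY(-\epsilon)=\bT$. Hence $\bbE\|\bY\|_1\ge\frac12\bbE\|\bT\|_1\ge\kappa M/(4\sqrt2)$. The theorem follows from \eqref{eq:PhiM}, since $4\sqrt2(1+\sqrt2)<14$.
\end{proof}

\subsection{Quantitative Characterization}

We now come to the main theorem. For its second part, the values of the random matrix just constructed have to be turned into the vertices of a spectrahedron without creating large even perturbations.

\begin{theorem}[Quantitative Characterization]\label{thm:main}
Let $\bP$ be a positive trace-class operator.
\begin{enumerate}
\item For every spectrahedron $\sC$ containing $\bP$,
\[
\max\{\delta_{\sC}(\bP),\,d_{\sC}(\bP)\}\le\rho_{\sC}(\bP)\le60\,\Phi_{\bP}\big(\delta_{\sC}(\bP)\big).
\]
\item If $\bP$ has infinite rank, then for every $t>0$ there is a spectrahedron $\sC$ containing $\bP$, with all $\bA_\alpha$ of finite rank, such that
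\[
\delta_{\sC}(\bP)\le t\qquad\text{and}\qquad d_{\sC}(\bP)\ge\tfrac1{150}\Phi_{\bP}(t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Lemma \ref{lem:convex}, Theorem \ref{thm:upper} and the inequality $\Phi_{\bP}(2t)\le2\Phi_{\bP}(t)$.

For (2), Lemma \ref{lem:Phi} shows that $\Phi_{\bP}(t)>0$ and that $\Phi_{\bP_m}(t)\ge0.99\,\Phi_{\bP}(t)$ for some $m$. Apply Theorem \ref{thm:lower} to $\bP_m$ and $0.99\,t$, on the span of $e_1,\dots,e_m$. Let the resulting matrix $\bY^0$ take the values $\bY^0_a$ with probabilities $w_a>0$, and put
\[
\mu=\bbE\|\bY^0\|_1\ge\tfrac{0.99^2}{14}\Phi_{\bP}(t)\ge\tfrac1{15}\Phi_{\bP}(t).
\]

\emph{Step 1: making every value large.} Let $I=\{a:\|\bY^0_a\|_1\ge\mu/4\}$ and $\mu_I=\sum_{a\in I}w_a\|\bY^0_a\|_1$, so that $\frac34\mu\le\mu_I\le\mu$. The numbers $u_a=w_a\|\bY^0_a\|_1/\mu_I$ form a probability distribution on $I$, and $w_a\le4u_a$.

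Draw a label with law $w$. If it falls outside $I$, replace it by an independent draw from $u$. Let $\bY$ be the conditional expectation of $\bY^0$ given the final label. Then $\bbE\bY=\bzero$, $\bP_m+\bY\succeq\bzero$, and $\omega(\bY)\le0.99\,t$ by Jensen's inequality. The probability $p_a$ of the final label $a\in I$ and the corresponding value $\bY_a$ satisfy
\[
p_a=w_a+u_a\sum_{c\notin I}w_c\le5u_a,\qquad
p_a\bY_a=w_a\bY^0_a+u_a\sum_{c\notin I}w_c\bY^0_c .
\]
The last operator has trace norm at least $u_a(\mu_I-\mu/4)\ge u_a\mu/2$. Hence $\|\bY_a\|_1\ge\mu/10$ for every $a\in I$.

\emph{Step 2: recording the label in small eigenvalues.} Since $\bP$ has infinite rank and $\lambda_j\to0$, we can choose distinct indices $j_a>m$, $a\in I$, so large that each of the operators
\[
\bD_a=\frac{\lambda_{j_a}}{p_a}\,e_{j_a}\otimes e_{j_a}-\sum_{c\in I}\lambda_{j_c}\,e_{j_c}\otimes e_{j_c}
\]
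has trace norm at most $0.01\,t$. The operators $\bQ_a=\bP+\bY_a+\bD_a$ are positive, and $\sum_ap_a\bQ_a=\bP$.

Let $\sC$ be the set of positive operators in the affine hull of the $\bQ_a$. Finite-rank operators separate points, so this finite-dimensional affine space is defined by constraints of finite rank. The $j_a$th diagonal entry of $\sum_cs_c\bQ_c$ is $s_a\lambda_{j_a}/p_a$. It follows that the $\bQ_a$ are linearly independent, and that a combination of them is positive iff all its coefficients are nonnegative. Thus $\sC$ is the simplex with vertices $\bQ_a$.

An even perturbation of $\bP$ in $\sC$ therefore has the form
\[
\bH=\sum_ah_a\bQ_a=\sum_ah_a(\bY_a+\bD_a),\qquad\sum_ah_a=0,\quad|h_a|\le p_a .
\]
By \eqref{eq:weak}, $\|\bH\|_1\le\omega(\bY)+0.01\,t\le t$. Lemma \ref{lem:convex} gives $\delta_{\sC}(\bP)\le t$. Finally, $\bY_a$ is a compression of $\bQ_a-\bP$, so $d_{\sC}(\bP)\ge\mu/10\ge\Phi_{\bP}(t)/150$.
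\end{proof}

Since $\Phi_{\bP}(0)=0$, and $\rho_{\sC}(\bP)=0$ iff $\bP$ is extreme, part (1) contains the density criterion. By part (2), any function that bounds the distance or the spread of an infinite-rank $\bP$ over all spectrahedra of defect at most $t$ is at least $\Phi_{\bP}(t)/150$. We have not optimized the constants.

\begin{remark}
The set $\sqrt{\bP}\,\sB\sqrt{\bP}$ is totally bounded in $\sS_1$, since it lies within $2\sqrt{\tau_m\Tr\bP}$ of $\sqrt{\bP_m}\,\sB\sqrt{\bP_m}$. Hence $\delta_{\sC}(\bP)$ is the infimum of the defects computed from finite subfamilies of the constraints. If $\bP$ is extreme, finitely many constraints thus certify any prescribed positive bound on its spread.
\end{remark}

\subsection{Finitely Many Constraints}

With $n$ constraints, a small defect forces the eigenvalues beyond the Barvinok--Pataki rank to be small. The spectrum can then be eliminated from the estimate. Let $r$ be the largest integer with $\frac12r(r+1)\le n$ if $\bbF=\bbR$, or with $r^2\le n$ if $\bbF=\bbC$.

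\begin{theorem}[Stable Rank Bound]\label{thm:finite}
Let $\sC$ be defined by $n\ge1$ constraints, let $\bP\in\sC$, and write $\delta=\delta_{\sC}(\bP)$. Then
\[
\lambda_{r+1}\le\delta,\qquad\sum_{j\ge2r}\lambda_j\le2\delta,\qquad
d_{\sC}(\bP)\le\rho_{\sC}(\bP)\le170\big(\sqrt n\,\delta+\sqrt{\delta\Tr\bP}\big).
\]
Conversely, let $\dim\sH=\infty$, $n\ge1$ and $0<t\le1$. There are such $\sC$ and $\bP$ with $\Tr\bP=1$, $\delta\le t$ and $\rho_{\sC}(\bP)\ge\frac1{62}\min(1,\sqrt n\,t+\sqrt t)$.
\end{theorem}

\begin{proof}
We use the dimension count of \cite{Barvinok,Pataki}. Let $I$ be a finite set of more than $r$ indices of positive eigenvalues. Consider the compact convex set of all $\bX\in\sB$ which are supported on the span of $\{e_j\}_{j\in I}$ and annihilate $\sqrt{\bP}\,\sV\sqrt{\bP}$. Let $\bX_I$ be one of its extreme points.

At most $r$ eigenvalues of $\bX_I$ on this span lie in $(-1,1)$. Otherwise the corresponding eigenvectors would support a nonzero self-adjoint solution of the $n$ homogeneous equations, and a small multiple of it would be an even perturbation of $\bX_I$. Thus $\|\bX_I\|_1\ge|I|-r$, and
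\[
\big\|\sqrt{\bP}\bX_I\sqrt{\bP}\big\|_1\ge(|I|-r)\min_{j\in I}\lambda_j .
\]
The operator on the left is an even perturbation of $\bP$, and so is any finite sum of such operators over disjoint sets $I$.

By Lemma \ref{lem:convex}, the choice $I=\{1,\dots,r+1\}$ gives $\lambda_{r+1}\le\delta$, this being trivial if $\lambda_{r+1}=0$. Consecutive blocks of length $2r$ give
\[
\delta\ge r\sum_{a\ge1}\lambda_{2ra}\ge\tfrac12\sum_{j\ge2r}\lambda_j .
\]
Lemma \ref{lem:Phi} now yields $\Phi_{\bP}(\delta)\le2r\delta+2\sqrt{2\delta\Tr\bP}$. The bound on the spread follows from Theorem \ref{thm:main}, because $r\le\sqrt{2n}$ and $120\sqrt2<170$.

For the converse we give two examples, repeating constraints if necessary.

First, let the only constraint be $\Tr\bQ=1$. Put $\tau=t/4$, choose an integer $k\ge1/\tau$, and take orthonormal vectors $f_0,\dots,f_k$. Let $\bQ=v\otimes v$, where $v=\sqrt{1-\tau}\,f_0\pm\sqrt\tau\,f_j$ and the sign and $j\in\{1,\dots,k\}$ are independent and uniform. Its mean is
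\[
\bP=(1-\tau)f_0\otimes f_0+\frac\tau k\sum_{j=1}^kf_j\otimes f_j .
\]
Consider an even perturbation of $\bP$. By Theorem \ref{thm:douglas}, its block on $f_0^\perp$ has trace norm at most $\tau$, and each off-diagonal block has trace norm at most $\sqrt{\tau/k}\le\tau$. The remaining entry has modulus at most $\tau$, because the trace is zero. Hence $\delta\le t$. Testing against $\pm(f_0\otimes f_j+f_j\otimes f_0)$ gives $\|\bQ-\bP\|_1\ge2\sqrt{\tau(1-\tau)}\ge\sqrt t/2$. This settles the case $n=1$.

Next, let $n\ge2$ and $m=\lfloor\sqrt{n-1}\rfloor\ge\sqrt n/2$. Apply Theorem \ref{thm:lower} to $\bL=\bI_m/m$ and $t/2$, obtaining values $\bY_a$ with probabilities $w_a$. By Lemma \ref{lem:Phi}, $\bbE\|\bY\|_1\ge\min(1,\sqrt n\,t)/56$.

Choose $0<\eta\le1/15$ with $2\sqrt\eta+\eta\le t/2$, and orthonormal vectors $f_a$ orthogonal to $\bbF^m\subset\sH$. Put
\[
\bQ_a=(1-\eta)(\bL+\bY_a)+\eta f_a\otimes f_a,\qquad\bP=\sum_aw_a\bQ_a,
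\]
and $q_a(\bQ)=\langle\bQ f_a,f_a\rangle/\eta$. Define $\sC$ by requiring that $\sum_aq_a(\bQ)=1$ and that the compression of $\bQ$ to $\bbF^m$ equal $(1-\eta)\sum_aq_a(\bQ)(\bL+\bY_a)$. These are at most $m^2+1\le n$ constraints, and every $\bQ_a$ satisfies them.

An even perturbation $\bH$ of $\bP$ has $|q_a(\bH)|\le w_a$ and $\sum_aq_a(\bH)=0$. By \eqref{eq:weak}, its compression to $\bbF^m$ has trace norm at most $t/2$. By Theorem \ref{thm:douglas} and H\"older's inequality, the other three blocks contribute at most $2\sqrt\eta+\eta$. Hence $\delta\le t$, while
\[
\rho_{\sC}(\bP)\ge(1-\eta)\bbE\|\bY\|_1\ge\min(1,\sqrt n\,t)/60 .
\]
The better of the two examples gives the stated bound.
\end{proof}

At $\delta=0$, the first inequality is exactly the Barvinok--Pataki bound $\rank\bP\le r$. The converse concerns the spread. We do not know whether the factor $\sqrt n$ is also optimal for the distance.

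\section{Eigenvalue Decay and Rates of Stability}\label{sec:decay}

The function $\Phi_{\bP}$ can be evaluated for the usual types of spectra. Below, $\lesssim$ and $\asymp$ hide constants that depend on $\bP$ but not on $t$.

\begin{corollary}[Optimal Rates]\label{cor:rates}
The following hold as $t\to0$.
\begin{enumerate}
\item If $\lambda_j\asymp j^{-s}$ with $s>1$, then $\Phi_{\bP}(t)\asymp t^{1-1/s}(\log1/t)^{(s+1)/(2s)}$.
\item If $\log(1/\lambda_j)\asymp j^\gamma$ for large $j$, with $\gamma>0$, then $\Phi_{\bP}(t)\asymp t(\log1/t)^{1/\gamma}$.
\item $\Phi_{\bP}(t)=O(t)$ iff $\bP$ has finite rank.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) For $x\ge2$, take $b_j=(\min(j,x)/\sqrt x)^{s-1}$. Then
\[
N(b)=\#\{(i,j):ij<x\}\le x(1+\log x),\qquad\sum_j\lambda_jb_j\lesssim x^{(1-s)/2}\log x .
\]
For the lower bound, apply Lemma \ref{lem:Phi}(2) to $\Omega=\{(i,j):ij\le x\}$. Here $M\asymp x\log x$ and $L_i\le x/i$. If $\lambda_j\ge cj^{-s}$, then $\kappa=cx^{-(s+1)/2}$ is admissible. Up to constants, $\Phi_{\bP}(t)$ thus lies between the minimum and the sum of
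\[
x^{(1-s)/2}\log x\qquad\text{and}\qquad t\sqrt{x\log x}.
\]
Both have the stated order when $x=(t^{-2}\log1/t)^{1/s}$.

(2) Take $m=\lceil C(\log1/t)^{1/\gamma}\rceil$. For large $C$ we have $\tau_m\le t^2$, and Lemma \ref{lem:Phi}(1) gives the upper bound. For small $C$ we have $\lambda_m\ge t$, and Lemma \ref{lem:Phi}(2) gives the lower bound.

(3) By the same lemma, $t\,\#\{j:\lambda_j\ge t\}\le\Phi_{\bP}(t)\le t\rank\bP$.
\end{proof}

In case (1), the truncation bound $mt+2\sqrt{\tau_m\Tr\bP}$ gives only $t^{(s-1)/(s+1)}$. The optimal exponent $1-1/s$ tends to zero as $s\downarrow1$, which suggests that stability is lost when the trace is infinite.

To make this precise, we adopt the setting of \cite{WP} for the rest of this section. Thus $1<q\le\infty$, $1/p+1/q=1$, the $\bA_\alpha$ lie in $\sS_p$, and $\sC$ consists of the positive solutions of \eqref{eq:constraints} in $\sS_q$. The trace-class points of $\sC$ form a face, to which Theorem \ref{thm:main} applies directly. At the other points, stability fails in the Schatten norm but holds in every weighted trace norm of the following kind.

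\begin{proposition}[Infinite Trace]\label{prop:infinite}
Let $\bP\in\sS_q$ be positive.
\begin{enumerate}
\item If $\Tr\bP=\infty$, then for all $\varepsilon,R>0$ there is a spectrahedron containing $\bP$ in which every even perturbation has $\|\bH\|_q\le\varepsilon$, while every extreme point $\bQ$ has $\|\bQ-\bP\|\ge R$.
\item Let $\bP\in\sC$, and let $\bW$ be bounded, self-adjoint and injective with $\bW\bP\bW\in\sS_1$. Define $\delta^{\bW}$ by \eqref{eq:defect}, with $\bW\bB\bW-\bA$ in place of $\bB-\bA$. Then
\[
\delta^{\bW}\le\sup_{\bQ}\bbE\|\bW(\bQ-\bP)\bW\|_1\le60\,\Phi_{\bW\bP\bW}(\delta^{\bW}),
\]
where $\bQ$ runs over the finitely valued mixtures representing $\bP$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Choose a finite set $I$ of large indices such that $\bP_I=\sum_{j\in I}\lambda_je_j\otimes e_j$ has $\|\bP_I\|_q\le\varepsilon$ and $z=\Tr\bP_I\ge R+\|\bP\|$. Put $\bQ_j=\bP-\bP_I+z\,e_j\otimes e_j$ for $j\in I$. As in the proof of Theorem \ref{thm:main}, the simplex with these vertices is a spectrahedron. It contains $\bP=\sum_{j\in I}(\lambda_j/z)\bQ_j$, and $\|\bQ_j-\bP\|\ge z-\lambda_j\ge R$. Every even perturbation is diagonal and supported on $I$, with $|\bH_{jj}|\le\lambda_j$.

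(2) The proof of Lemma \ref{lem:convex}(1), with test operators $\bW\bB\bW$, identifies $\delta^{\bW}$ with the supremum of $\|\bW\bH\bW\|_1$ over even perturbations. This gives the first inequality. The proof of Lemma \ref{lem:convex}(2) then gives $\omega(\bW(\bQ-\bP)\bW)\le2\delta^{\bW}$. Apply Theorem \ref{thm:upper} to $\bW\bQ\bW$.
\end{proof}

Any injective self-adjoint Hilbert--Schmidt operator can serve as $\bW$. By injectivity, the operators $\sqrt{\bP}\bW\bB\bW\sqrt{\bP}$ have no nonzero annihilator on the closure of the range of $\bP$. Hence $\delta^{\bW}=0$ is again the density condition, and part (2) contains the criterion of \cite{WP} in its full generality.

\section{Applications}\label{sec:applications}

\subsection{Hidden Heterogeneity in PCA with Incomplete Data}

Suppose that a centred random element of $L^2[0,1]$ is observed only on certain subintervals. As in \cite[Section 5.1]{WP}, the covariance operators compatible with the observable second moments form a spectrahedron $\sC$. Let $\bP\in\sC$ be the population covariance and $\delta=\delta_{\sC}(\bP)$.

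The population might consist of centred subpopulations which share these observable moments but have different principal components. The covariance $\bQ$ of a randomly selected subpopulation is then a mixture representing $\bP$. The density criterion excludes such heterogeneity when $\delta=0$. For arbitrary $\delta$, Theorem \ref{thm:main} and Lidskii's inequality give
\[
\bbE\sum_j|\lambda_j(\bQ)-\lambda_j(\bP)|\le\bbE\|\bQ-\bP\|_1\le60\,\Phi_{\bP}(\delta).
\]
If the eigenvalues decay like those of Brownian motion, so that $s=2$, the right side is of order $\delta^{1/2}(\log1/\delta)^{3/4}$. The constant depends neither on the observation scheme nor on the number of subpopulations.

\subsection{Quantum States of Bounded Energy}

Consider a particle in a box, in units in which the energy levels are $j^2$, $j\ge1$. Let $\sC$ be the set of density operators with prescribed expectations for any family of bounded observables. Suppose that $\bP\in\sC$ has mean energy at most $E$ and defect $\delta>0$. Note that $\delta\le1\le E$.

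Ky Fan's principle gives $\sum_jj^2\lambda_j\le E$. The choice $b_j=j^2/x$ with $x\ge1$ therefore yields
\[
\Phi_{\bP}(\delta)\le E/x+\delta\sqrt{x(1+\log x)}.
\]
Put $\ell=1+\log(E/\delta)$ and $x=(E/\delta)^{2/3}\ell^{-1/3}$. Then $x\ge1$ and $1+\log x\le\ell$, so Theorem \ref{thm:main} gives
\[
d_{\sC}(\bP)\le\rho_{\sC}(\bP)\le120\,\Big[E\,\delta^2\big(1+\log(E/\delta)\big)\Big]^{1/3}.
\]
Thus a state of small defect is close to an extreme state, and every ensemble of admissible states that prepares it is concentrated near it. The estimate is uniform over all states of energy at most $E$ and over all families of observables.

\end{document}
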